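# THE OPTIMAL RATE OF DRIFT ESTIMATION UNDER UNKNOWN VOLATILITY, FROM HIGH TO LOW FREQUENCY

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diffusion on the line, with bounded Hölder drift and an unknown volatility bounded above and below, is observed $n$ times with step $\Delta\le 1$. We find the minimax rate for estimating the drift uniformly on a compact interval, over stationary mean-reverting processes. The result covers all steps $n^{-\tau}\le\Delta\le1$, $\tau<1$, and every smoothness of the volatility, down to mere measurability. Written in terms of the number of observations in the interval, the upper bound needs neither mixing nor stationarity.

**Keywords:** drift, discrete observations, minimax rate, scale function, strong consistency.

## 1. Introduction

Consider the equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge0, \tag{1.1}$$
in which both $b$ and $\sigma$ are unknown. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, with $0<\Delta\le1$, and want to estimate $b$ uniformly on $C=[-1,1]$. Other intervals and other bounds on $\Delta$ reduce to these by a change of units.

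Following Pham [13], Arfi and Lecoutre [1] studied the kernel estimate of $b_\Delta(x)=E(X_\Delta-X_0\mid X_0=x)$. For bounded Lipschitz coefficients, and under a condition on the strong mixing rate, they proved its almost sure uniform convergence. To reach $b$ they let $\Delta\to0$, and they obtained no rate for $b$.

Optimal rates have since been found at the two ends of the range of steps. Let $s$ be the smoothness of $b$, and $r$ that of $\sigma$. For small steps, Hoffmann [9] and Comte, Genon-Catalot and Rozenholc [5] obtained the rate $(n\Delta)^{-s/(2s+1)}$. For a fixed step, Gobet, Hoffmann and Reiß [7] obtained the $L^2$ rate $n^{-s/(2s+5)}$. They assume $r=s+1$ and reflection at the ends of a compact interval, and they estimate an eigenfunction of the transition operator. Nickl and Söhl [12] gave a Bayesian counterpart, and Chorowski [4] constructed a volatility estimate which is optimal at both ends.

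We treat the whole range, on the real line, for all $s>0$ and $r\ge0$. Put $\ell=\log n$, $q=\max(s,r-1)$ and
$$\psi(N,\Delta)=\Big(\frac{\ell}{N\Delta}\Big)^{\frac{s}{2s+1}}+\Big(\frac{\ell}{N}\Big)^{\frac{s}{2s+3}}+\Big(\frac{\Delta\ell}{N}\Big)^{\frac{q}{2q+5}} .$$
For stationary mean-reverting diffusions with bounded nondegenerate coefficients, and for $n^{-\tau}\le\Delta\le 1$, we show that the minimax rate is $\psi(n,\Delta)$. In particular, a volatility which is only measurable costs no more than one of smoothness $s+1$.

On the line there may be no eigenfunction to estimate, and we use the scale function $S$ in its place. If $F(x,y)=P(X_\Delta>y\mid X_0=x)$, then
$$\frac{S'(x)}{S'(y)}=\frac{\partial_1F(x,y)}{\partial_1F(y,x)} .$$
This is detailed balance for the dual process of Siegmund [14], in which scale and speed are exchanged (Cox and Rösler [6]). Ordinary detailed balance gives the speed density. The two identities determine the generator locally, up to one constant, in a way that is stable uniformly in $\Delta$. The use of reversibility to identify a generator up to a constant is due to Hansen and Scheinkman [8].

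We now define the model and the estimate. For $s=j+\beta$, with $j$ an integer and $0<\beta\le1$, let $\|g\|_s$ be the largest of $\|g\|_\infty,\dots,\|g^{(j)}\|_\infty$ and
$$\sup_{0<|x-y|\le1}|g^{(j)}(x)-g^{(j)}(y)|/|x-y|^\beta .$$
Put $\|g\|_0=\|g\|_\infty$. For a fixed $K>1$, let $\Theta(s,r)$ be the set of Borel pairs $\theta=(b,\sigma)$ such that
$$\|b\|_s\le K,\qquad \|\sigma^2\|_r\le K,\qquad \sigma^2\ge1/K .$$
These sets decrease as $s$ increases. For such coefficients (1.1) has a weak solution. It is unique in law, also up to the exit time from an interval [10, Section 5.5].

Put $\delta=\sqrt\Delta$ and $Y_i=X_{i\Delta}/\delta$. The $Y_i$ are observations with unit step of the *rescaled* diffusion, whose coefficients are $\delta b(\delta x)$ and $\sigma(\delta x)$. Let $P^\theta$ be its transition kernel, and set
$$C_\delta=C/\delta,\qquad d(x)=\operatorname{dist}(x,C_\delta),\qquad V=\{d\le\ell\}.$$
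The *grid* is $V\cap n^{-2}\mathbb Z$, and a grid interval is an interval $(x,y]$ with endpoints in it. Write $N(I)=\#\{i<n:Y_i\in I\}$. We use three kinds of responses $g(x,y)$, each with a weight $v_g$:

- the increment $y-x$ truncated at $\pm\ell$, with $v_g=1$;
- $1_{\{y>z\}}$ for $z$ in the grid, with $v_g=1$;
- $1_J(y)$ for a grid interval $J$, with $v_g=\min(|J|,1)$.

Call $\theta$ *admissible* if, for every grid interval $I$ and every response $g$,
$$\Big|\sum_{i<n}1_I(Y_i)\Big(g(Y_i,Y_{i+1})-\int g(Y_i,y)P^\theta(Y_i,dy)\Big)\Big|\le A_0\big(\sqrt{v_gN(I)\ell}+\ell\big). \tag{1.2}$$
Here $A_0$ is a large constant depending only on $K$. For the first response, (1.2) asks $\theta$ to fit a truncated form of the estimate of [1], with a rectangular kernel, at every bandwidth. Fitting on all intervals at once is an idea of Nemirovski [11].

For each $s'\in\{j/\ell:1\le j\le\ell^2\}$, fix a sequence in $\Theta(s',r)$ which is dense for uniform convergence on $V$ of the finitely many functions $x\mapsto\int g(x,y)P^\theta(x,dy)$. Take the largest $s'$ whose sequence has an admissible term. The estimate $\hat b_n$ is the drift of the first such term. If no sequence has one, put $\hat b_n=0$.

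This estimate is measurable and does not use $s$. With $r=0$ it uses nothing about $\sigma$ except its bounds. We make no claim about the cost of computing it.

## 2. Main results

Let $N=\#\{i<n:X_{i\Delta}\in C\}$. We use the following assumptions.

**H1.** $X$ is a non-exploding solution of (1.1), with any initial law. Within distance $2\sqrt\Delta\log n$ of $C$, its coefficients agree with those of some $\theta\in\Theta(s,r)$.

**H2.** Almost surely, $\liminf_{T\to\infty}T^{-1}\int_0^T1_C(X_t)\,dt>0$.

**H3.** $X$ is stationary, $(b,\sigma)\in\Theta(s,r)$, and $b(x)\operatorname{sgn}x\le-\gamma$ for $|x|\ge2$, where $\gamma>0$ is given.

**Remarks**

A) Every stationary solution with coefficients in $\Theta(s,r)$ satisfies H1 and, by the ergodic theorem, H2. No mixing rate is involved.

B) If $\Delta\log^2n\to0$, then H1 concerns only an arbitrarily small neighbourhood of $C$. It then covers unbounded drifts, such as that of the Ornstein–Uhlenbeck process. We do not treat unbounded drifts at a fixed step.

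**Theorem 1.**

*Let $s>0$ and $r\ge0$. There is a constant $A=A(K,s,r)$ such that, under H1, for all $n\ge2$ and $0<\Delta\le1$,*
$$P\Big\{\sup_C|\hat b_n-b|>A\,\psi(N,\Delta)\Big\}\le n^{-2}.$$

As in Spokoiny [15] and Bandi and Phillips [3], the normalization is random. The theorem therefore also applies to null recurrent processes.

**Theorem 2.**

*Let $\Delta_n\le1$ and $n\Delta_n\to\infty$. If H2 holds, and H1 holds for all large $n$, then*
$$\sup_C|\hat b_n-b|=O\big(\psi(n,\Delta_n)\big)\quad\text{a.s.}$$

**Theorem 3.**

*Let $s>0$, $r\ge0$ and $0\le\tau<1$, and let $\gamma$ be small enough in terms of $K$ and $s$. For all large $n$, uniformly in $n^{-\tau}\le\Delta\le1$,*
$$\inf_{\hat b}\ \sup_{\mathrm{H3}}\ E\sup_C|\hat b-b|\asymp\psi(n,\Delta).$$
*The infimum is over all estimates, and $\hat b_n$ attains the rate. If it is known that $\sigma\equiv1$, the minimax rate is the sum of the first two terms of $\psi(n,\Delta)$.*

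**Corollary**

*In the setting of Theorem 3, with $2/3\le\tau<1$, put $\Delta^*=(\log n/n)^{2/(2s+3)}$.*

*(a) For every $r$, the rate $(\log n/(n\Delta))^{s/(2s+1)}$ is attainable if and only if $\Delta=O(\Delta^*)$.*

*(b) The best rate over all steps is $(\log n/n)^{s/(2s+3)}$. It is reached for $\Delta\asymp\Delta^*$, and only for such steps if $r\le s+1$.*

*(c) At a fixed step, the rate is the same as with $\sigma\equiv1$ known if and only if $r\ge1+5s/3$.*

**Remark**

For the Lipschitz coefficients of [1], with $\sigma$ bounded away from zero, the rate is
$$\Big(\frac{\log n}{n\Delta}\Big)^{1/3}+\Big(\frac{\Delta\log n}{n}\Big)^{1/7}.$$
The best step is of order $(\log n/n)^{2/5}$, and it gives the rate $(\log n/n)^{1/5}$.

## 3. Preliminary results

In Lemmas 1 to 5 all diffusions are rescaled, so the step is $1$. The positive constants $c$, and those implied by $\lesssim$ and $O$, never depend on $n$, $\Delta$ or $\theta$. Put
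$$\mu=2/\sigma^2,\qquad S'=\exp\Big(-\int b\mu\Big),\qquad m=\mu/S' .$$
The generator is $Lu=\mu^{-1}u''+bu'=(u'/S')'/m$. When working near a point we normalize $S'$ to equal $1$ there.

Let $P_t$ be the semigroup, let $p_t(x,y)m(y)$ be its density, and set
$$F_t(x,y)=P_t(x,(y,\infty)),\qquad k_t=\partial_xF_t,\qquad Q=\int_0^1P_t\,dt .$$
The mean increment over one step is $Qb$. We omit the index $t=1$, and a dot denotes $\partial_t$. A tilde marks the objects attached to a second pair $\tilde\theta$.

We often use the following consequence of integration by parts. Suppose that $|\int_If|\le a$ for all subintervals $I$ of an interval $W$. If $g$ has supremum and variation $O(1)$ on $W$, then $\int_Ifg=O(a)$ for all such $I$.

**Lemma 1.**

*Let $|b|\le K$ and $1/K\le\sigma^2\le K$. For bounded $t>0$, both $p_t(x,y)m(y)$ and $k_t(x,y)$ lie between*
$$ct^{-1/2}e^{-(x-y)^2/(ct)}\quad\text{and}\quad c^{-1}t^{-1/2}e^{-c(x-y)^2/t}.$$
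*The functions $p_t(x,y)$ and $k_t(x,y)/S'(x)$ are symmetric, and*
$$\partial_yp(x,y)=-S'(y)\dot F(x,y). \tag{3.1}$$

**Proof:**

In the bi-Lipschitz coordinate $\xi=\int_0^x\mu$ we have $L=\partial_\xi(\mu\partial_\xi)+b\mu\,\partial_\xi$. Differentiating the resolvent equation gives $(P_tg)'=e^{t\hat L}g'$, where
$$\hat Lv=(\mu^{-1}v'+bv)'=\big((v/S')'/m\big)' .$$
Thus $k_t$ is the fundamental solution for $\hat L$.

Both operators are uniformly elliptic and in divergence form, with bounded measurable coefficients. By Aronson's theorem [2], the fundamental solution of such an operator is continuous and satisfies the stated two-sided bounds.

The operators $L$ and $\hat L$ are symmetric for $m\,dx$ and $dx/S'$ respectively, which gives the two symmetries. Finally $p(x,y)=-\partial_xF(y,x)/m(x)$, so
$$\partial_yp(x,y)=-\frac{\partial_xk(y,x)}{m(x)}=-\frac{S'(y)}{m(x)}\,\partial_x\frac{k(x,y)}{S'(x)}=-S'(y)\dot F(x,y).\qquad\square$$

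Let $w>0$ be a weight such that $\log w$ is $\kappa$-Lipschitz, with $\kappa\ge1$ fixed. In estimates on an interval of bounded length, $w$ stands for any of its values there. Put $e=\tilde b\tilde\mu-b\mu$ and
$$\omega(h)=\sup_{|I|\le h}\frac1w\Big|\int_I(\tilde\mu-\mu)\Big|,\qquad \eta=\omega(1)+\sup_{|I|\le1}\frac1w\Big|\int_Ie\Big| .$$
The next two lemmas compare the weak distance $\eta$ with distances between transition laws. They assume only the bounds of Lemma 1.

**Lemma 2.**

*Let $t$ range over a compact subset of $(0,\infty)$, and let $|g|\le1$. Then $P_tg$ and $\dot P_tg$ are $O(1)$, as are their first two space derivatives. If moreover $g$ has variation $O(1)$ on unit intervals, then*
$$|(P_t-\tilde P_t)g|+|\partial_t(P_t-\tilde P_t)g|+|(Q-\tilde Q)g|\lesssim\eta w .$$

**Proof:**

Fix $x_0$ and put $\chi(x)=\exp(-(\kappa+1)|x-x_0|)$. Let $\Sigma=\lambda_0+\{|\arg z|\le3\pi/4\}$. For $\lambda\in\Sigma$ consider
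$$-v''-b\mu v'+\lambda\mu v=G'. \tag{3.2}$$
Test this equation with $\bar v\chi^2$. The sum of $\int|v'|^2\chi^2$ and $\lambda\int\mu|v|^2\chi^2$ has modulus at least $c(\|v'\chi\|_2^2+|\lambda|\|v\chi\|_2^2)$. The other terms on the left are $O(\|v'\chi\|_2\|v\chi\|_2)$. For large $\lambda_0$ the form is therefore coercive on $H^1(\chi^2dx)$, and
$$|v(x_0)|\lesssim\|G\chi\|_2 . \tag{3.3}$$
The semigroup is analytic on the weighted $L^2$ space, and
$$P_tg=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda t}u_\lambda\,d\lambda,\qquad u_\lambda=(\lambda-L)^{-1}g .$$
The same formula gives $\dot P_t$ with an extra factor $\lambda$, and $Q$ with an extra factor $1/\lambda$ at $t=1$. Bounds on $u=u_\lambda$ which are polynomial in $|\lambda|$ thus suffice.

Taking $G=\int_{x_0}^x\mu g$ in (3.3) gives $|u|\lesssim1$. The equation then gives $|u'|+|u''|\lesssim|\lambda|$. This proves the first assertion.

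The difference $u-\tilde u$ solves (3.2) with
$$G'=(\tilde\mu-\mu)(\lambda\tilde u-g)-e\tilde u',\qquad G(x_0)=0 .$$
Integration by parts on unit intervals gives $|G(x)|\lesssim|\lambda|^2\eta\,w(x_0)\exp(\kappa|x-x_0|)$. We conclude by (3.3). $\square$

Put $D=F-\tilde F$ and
$$\zeta_0=\sup_{|x-y|\le3}\frac{|D(x,y)|}{w(x)},\qquad \zeta_1=\sup_{|x-y|\le3}\frac{|\partial_xD(x,y)|}{w(x)} .$$

**Lemma 3.**

*We have $\eta\lesssim\zeta_0+\zeta_1$, and $\omega(h)\lesssim\zeta_0+h\zeta_1$ for $h\le1$.*

**Proof:**

*The scale.* By Lemma 1, $S'(x)/S'(y)=k(x,y)/k(y,x)$. The kernels $k$ and $\tilde k$ are bounded below for $|x-y|\le3$. Since $e=-(\log(\tilde S'/S'))'$, we get
$$\Big|\int_x^ye\Big|\lesssim\zeta_1w\qquad(|x-y|\le3). \tag{3.4}$$

*The speed.* Fix $x_0$. Put $J=[x_0-1,x_0+1]$ and $\varrho=\tilde m/m$. For an interval $I\subset J$, reversibility gives
$$\int_I(\tilde P1_J)\,\tilde m=\int_J(\tilde P1_I)\,\tilde m .$$
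Replace $\tilde P$ by $P$, at a cost $O(\zeta_0w)$, and use the reversibility of $P$. With $Tg=P(g1_J)/P1_J$ we obtain
$$\int_I(\varrho-T\varrho)(P1_J)\,m=O(\zeta_0w).$$
On $J$ the function $P1_J$ is Lipschitz and bounded below. Hence $\int_I(\varrho-T\varrho)m=O(\zeta_0w)$.

The Markov kernel $T$ on $J$ has density $p(x,y)/P1_J(x)$ with respect to $m$. This density is Lipschitz in $y$, by (3.1) and Lemma 2, so $T\varrho-T^2\varrho=O(\zeta_0w)$. It is also bounded below, so $\operatorname{osc}_JT^2\varrho\le(1-c)\operatorname{osc}_JT\varrho$. It follows that $\operatorname{osc}_JT\varrho\lesssim\zeta_0w$.

Put $\alpha(x_0)=T\varrho(x_0)\asymp1$. We have shown that $\int_I(\tilde m-\alpha(x_0)m)=O(\zeta_0w)$. Multiply by the Lipschitz function $\tilde S'$ and use (3.4):
$$\Big|\int_I(\tilde\mu-\alpha(x_0)\mu)\Big|\lesssim(\zeta_0+|I|\zeta_1)\,w\qquad(I\subset J). \tag{3.5}$$

*The time scale.* Write $\zeta=\zeta_0+\zeta_1$ and $\alpha=\alpha(x_0)$. Comparing (3.5) on successive overlapping intervals gives
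$$|\alpha(x)-\alpha|\lesssim\zeta\,w(x_0)\exp(\kappa|x-x_0|).$$
The generator $L/\alpha$ has coefficient $\alpha\mu$ in place of $\mu$, and the same product $b\mu$. For the weight $w(x_0)\exp(\kappa|x-x_0|)$, its weak distance to $\tilde L$ is therefore $O(\zeta)$. Lemma 2, with a larger $K$, gives
$$\tilde P1_J-P_{1/\alpha}1_J=O(\zeta w)\quad\text{on }J .$$
Put $\Gamma(t)=\int_J(P_t1_J)m$. Then $\Gamma(1/\alpha)-\Gamma(1)=O(\zeta w)$. On the other hand,
$$-\Gamma'(t)=\int\big((P_{t/2}1_J)'\big)^2/S'\ge c\qquad(t\asymp1).$$
Indeed, by Lemma 1, $P_{t/2}1_J$ is bounded below at $x_0$ and falls to half that lower bound within a bounded distance. Hence $|\alpha-1|\lesssim\zeta w$. Together with (3.4) and (3.5), this proves the lemma. $\square$

From now on $w=\exp(\kappa d)$. Since $w\ge1$, the quantities $\eta$, $\zeta_0$ and $\zeta_1$ are finite.

**Lemma 4.**

*Let $\theta,\tilde\theta$ be rescaled members of $\Theta(s,r)$, and let $\epsilon>0$. Suppose that:*

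*(i) if $|I|\le1$ and $\operatorname{dist}(y,I)\le3$, then $|D(x,y)|\le\epsilon w|I|^{-1/2}$ for some $x\in I$;*

*(ii) if $I\subset C_\delta$ and $|I|\ge1$, then $|Qb-\tilde Q\tilde b|\le\epsilon|I|^{-1/2}$ at some point of $I$;*

*(iii) each unit interval $I$ carries a probability measure $\nu$ such that $|\nu(P-\tilde P)1_J|\le\epsilon w|J|^{1/2}$ for all intervals $J\subset I$.*

*Then $B=\sup_{C_\delta}|\tilde b-b|$ satisfies*
$$B\lesssim\epsilon h^{-5/2}+\delta^{1+s}h^s\qquad(0<h\le1), \tag{3.6}$$
$$B\lesssim\epsilon h^{-1/2}+\delta^{1+s}h^s\qquad(1\le h\le1/\delta). \tag{3.7}$$
*If $r>s+1$, it also satisfies*
$$B\lesssim\epsilon h_1^{-3/2}+\delta^{1+s}h_1^s+\epsilon h^{-5/2}+\delta^rh^{r-1}\qquad(0<h,h_1\le1). \tag{3.8}$$
*The constants are uniform for $s$ in compact subsets of $(0,\infty)$.*

**Proof:**

A rescaled drift differs from its Taylor polynomial at $x_0$ by $O(\delta^{1+s}|x-x_0|^s)$. All polynomials below have degree less than $q$. We use a consequence of Markov's inequality for polynomials:

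(M) On some subinterval of $W$ of length $c|W|$, a polynomial $\pi$ has constant sign and $|\pi|\ge\frac12\max_W|\pi|$.

*Step 1: a bound at small scales.* Let $h\le1$ and $\mathcal E\ge\epsilon h^{-5/2}$, and put $R=\epsilon h^{-1/2}+h\zeta_1$. By (i), $\zeta_0\lesssim R$. Lemma 3 then gives
$$\omega(h)+h\eta\lesssim R . \tag{3.9}$$
Suppose that on every interval $W$ of length $h$ there are a polynomial $\pi$ and a positive function $v\asymp1$ such that
$$\Big|\int_I(e-v\pi)\Big|\lesssim w(R+h\mathcal E)\qquad(I\subset W). \tag{3.10}$$
We claim that, if $h$ is below a constant $h_0$, then
$$\max_W|\pi|\lesssim w\mathcal E,\qquad \eta\lesssim h\mathcal E . \tag{3.11}$$

Fix $y$ and write $u=F(\cdot,y)$ and $D=D(\cdot,y)$. Subtracting the two backward equations gives
$$D''=eu'+(\mu-\tilde\mu)\dot u+\tilde\mu\dot D-\tilde b\tilde\mu D' .$$
By Lemma 2, $u'$ and $\dot u$ are bounded and Lipschitz, and $\dot D=O(\eta w)$. Let $W\subset[y-3,y+3]$. For $x<x'$ in $W$, (3.9) and (3.10) give
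$$D'(x')-D'(x)=\int_x^{x'}v\pi u'+O\big(w(R+h\mathcal E)\big). \tag{3.12}$$

First take $y\in W$, so that $u'=k(\cdot,y)\ge c$ on $W$. Divide the subinterval given by (M) into fifths. In the first, third and last fifth choose points as in (i). The two slopes of $D$ between consecutive points are $O(\epsilon wh^{-3/2})$. By (3.12), their difference has modulus at least $ch\max_W|\pi|-O(w(R+h\mathcal E))$. Hence
$$h\max_W|\pi|\lesssim w(R+h\mathcal E). \tag{3.13}$$

Now take any $y$ with $W\subset[y-3,y+3]$. By (3.12) and (3.13), $\operatorname{osc}_WD'\lesssim w(R+h\mathcal E)$. By (i) in the outer thirds of $W$, we have $D'=O(\epsilon wh^{-3/2})$ at some point of $W$. Therefore
$$\zeta_1\lesssim R+h\mathcal E\lesssim h\mathcal E+h\zeta_1 .$$
For small $h$ this gives $\zeta_1\lesssim h\mathcal E$, and then $R\lesssim h^2\mathcal E$. The claim follows from (3.13) and (3.9).

*Step 2: proof of (3.6).* Take $\mathcal E=\epsilon h^{-5/2}+\delta^{1+s}h^s$, and write
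$$e=\tilde\mu(\tilde b-b)+b(\tilde\mu-\mu).$$
In the second term replace $b$ by its Taylor polynomial and integrate by parts. Its integral over $I\subset W$ is then $O(w\,\omega(h)+h\mathcal E)$. Thus (3.10) holds with $v=\tilde\mu$ and $\pi$ the Taylor polynomial of $\tilde b-b$.

Now (3.11) gives (3.6) for $h\le h_0$. The range $h_0<h\le1$ follows from the case $h=h_0$. That case also gives
$$\eta\lesssim\epsilon+\delta^{1+s}. \tag{3.14}$$

*Step 3: proof of (3.7).* By (3.6) we may assume that $h$ exceeds a large constant. Write $\tilde b=g+O(\delta^{1+s})$, where $g$ and $g'$ are $O(\delta)$. Here $g=\tilde b$ if $s\ge1$. Otherwise $g$ is the linear interpolant of $\tilde b$ at the integers. By Lemma 2 and (3.14),
$$|(\tilde Q-Q)\tilde b|\lesssim\delta\epsilon+\delta^{1+s}\quad\text{on }C_\delta .$$

Let $W\subset C_\delta$ have length $h$, and let $\pi$ be the Taylor polynomial of $\tilde b-b$ at a point of $W$. On $W$ we have $|\pi^{(j)}|\lesssim h^{-j}\max_W|\pi|$. The Markov kernel $Q$ has Gaussian tails, so on $W$
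$$\tilde Q\tilde b-Qb=\pi+O\big(h^{-1}\max_W|\pi|+\delta^{1+s}h^s+\delta\epsilon\big).$$
Apply (ii) on the subinterval given by (M). Since $h$ is large and $\delta\le h^{-1/2}$, we get $\max_W|\pi|\lesssim\epsilon h^{-1/2}+\delta^{1+s}h^s$. This proves (3.7).

*Step 4: proof of (3.8).* Let $r>s+1$, $\varrho=\tilde m/m$ and $Z=\sup|(\log\varrho)'|/w$. Since
$$(\log m)'=(\log\mu)'+b\mu, \tag{3.15}$$
$Z$ is finite. Moreover $(\log\varrho)'$ is within $O(\delta^{1+s}h_1^s)$ of a polynomial on every interval of length $h_1$. We first show that
$$Z\lesssim\epsilon h_1^{-3/2}+\delta^{1+s}h_1^s+\eta . \tag{3.16}$$

Take $I$ and $\nu$ as in (iii), and put $G(y)=\int p(x,y)\nu(dx)$. On $I$ we have $G\asymp1$, $\tilde G\asymp1$ and $\tilde S'-S'=O(\eta w)$. By (3.1) and Lemma 2, $\tilde G'-G'=O(\eta w)$.

Also $\int_I(\tilde G\tilde m-Gm)=O(\eta w)$ by Lemma 2, and $\int_I\tilde G(\tilde m-m)=O(\eta w)$ by integration by parts. Hence $\tilde G-G=O(\eta w)$ at one point of $I$, and so on all of $I$. It follows that $(\log(\tilde G/G))'=O(\eta w)$.

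By (iii), every subinterval $J$ of $I$ contains a point at which
$$\log\varrho+\log(\tilde G/G)=O(\epsilon w|J|^{-1/2}).$$
Apply (M) to the polynomial approximating $(\log\varrho)'$. Choose such points in the outer thirds of the resulting subinterval. The slope between them gives (3.16).

By (3.15), $e=(\log\varrho)'-(\log(\tilde\mu/\mu))'$. Thus (3.10) holds with $v=1$, with $\pi$ the Taylor polynomial of $-(\log(\tilde\mu/\mu))'$, and with
$$\mathcal E=\epsilon h^{-5/2}+\delta^rh^{r-1}+Z .$$
We may again assume that $h$ is small. By (3.11), $\eta\lesssim h\mathcal E$. Inserting this in (3.16) shows that $\mathcal E$ is at most a constant times the right side of (3.8).

By (3.11) also, $e$ and $(\log(\tilde\mu/\mu))'$ are $O(w\mathcal E)$. Since $\omega(1)\lesssim\mathcal E$, we get $\tilde\mu-\mu=O(w\mathcal E)$. Finally,
$$\tilde b-b=\big(e-b(\tilde\mu-\mu)\big)/\tilde\mu=O(w\mathcal E).\qquad\square$$

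**Lemma 5.**

*The constants $A_0$, $A_1$, $\kappa$ and $n_0$ can be chosen, depending only on $K$, so that the following holds. Assume H1, $n\ge n_0$ and $1/n\le\Delta\le1$. Then, with probability at least $1-n^{-2}$:*

*(a) $\theta$ satisfies (1.2) with $A_0/2$ in place of $A_0$;*

*(b) if $N\Delta\ge A_1\ell$, then $\theta$ and every admissible $\tilde\theta$ satisfy (i), (ii) and (iii) of Lemma 4, with $\epsilon=A_1\sqrt{\ell/(N\delta)}$.*

**Proof:**

*Concentration.* The rescaled process has the coefficients of $\theta$ on $\{d\le2\ell\}$. Local uniqueness and the exponential martingale inequality give two facts:

- If $Y_i\in V$, the conditional law of $Y_{i+1}$ given the past is within $O(\exp(-c\ell^2))$ of $P^\theta(Y_i,\cdot)$ in total variation.
- Outside an event of probability $O(n\exp(-c\ell^2))$, no step from $V$ is longer than $\ell$, and the path reaches $\{d\le1\}$ during no step starting outside $V$.

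Let $|g|\lesssim\ell$. Put $\xi_i=g(Y_i,Y_{i+1})-\int g(Y_i,y)P^\theta(Y_i,dy)$ when $Y_i$ lies in a given subset of $V$, and $\xi_i=0$ otherwise. Suppose that, under $P^\theta(Y_i,\cdot)$, the mean of $\xi_i^2\exp|\xi_i|$ is $O(v_i)$, with $v_i=v(Y_i)\le1$. Then, for $|\lambda|\le1$,
$$E(\exp(\lambda\xi_i)\mid\text{past})\le\exp\big(O(\lambda^2v_i)+1/n\big).$$
Apply Markov's inequality to the resulting supermartingales, for $\lambda=\pm2^{-j}$, $0\le j\le\log_2n$. With probability at least $1-n^{-14}$,
$$\Big|\sum\xi_i\Big|\lesssim\Big(\ell\sum v_i\Big)^{1/2}+\ell . \tag{3.17}$$
By Lemma 1 this applies to each of the $O(n^{10})$ sums in (1.2), with $v_i=v_g1_I(Y_i)$. This proves (a).

*Counts in nearby intervals.* Let $I$ be a unit grid interval, and $J$ a grid interval with $|J|\le1$. If they are within distance $1$, then (a) for $g=1_J$ and Lemma 1 give $N(J)\ge c|J|N(I)-O(\ell)$. By iteration, there is a constant $\kappa\ge1$ such that, at any distance,
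$$N(J)+\ell\gtrsim|J|\exp(-\kappa\operatorname{dist}(I,J))\,N(I). \tag{3.18}$$

*Counts across $C_\delta$.* Let $I_1,I_2$ be unit grid intervals meeting $C_\delta$. Let $\phi$ solve
$$L\phi=\frac{1_{I_1}}{\int_{I_1}m}-\frac{1_{I_2}}{\int_{I_2}m},\qquad \phi'=0\text{ on }\{d>1\}.$$
Since $|b|\le K\delta$, we have $S'\asymp1$ on $\{d\le1\}$. Hence $|\phi'|\lesssim1$ and $\operatorname{osc}\phi\lesssim1/\delta$. Also $(P-1)\phi=QL\phi$.

Apply (3.17) on $V$ to $g(x,y)=\phi(y)-\phi(x)$, with $y-x$ truncated at $\pm\ell$. Do this simultaneously for all pairs $I_1,I_2$. We can take $v_i=\exp(-c\,d(Y_i)^2)1_V(Y_i)$, and then $\sum v_i\lesssim N+\ell$ by (3.18). Outside the exceptional event above, the sum of the $g(Y_i,Y_{i+1})$ equals $\phi(Y_n)-\phi(Y_0)$. Therefore
$$N(I_1)\lesssim\sum_{Y_i\in V}Q1_{I_1}(Y_i)\lesssim\sum_{Y_i\in V}Q1_{I_2}(Y_i)+\delta^{-1}+\sqrt{N\ell}+\ell .$$
By Lemma 1 and (3.18), the last sum is $O(N(I_2)+\ell)$.

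Put $M=N\delta$. Some $I_1$ has $N(I_1)\gtrsim M$. If $N\Delta\ge A_1\ell$ with $A_1$ large, then $\delta^{-1}+\sqrt{N\ell}+\ell$ is a small multiple of $M$. Hence $N(I_2)\gtrsim M$ for every $I_2$. By (3.18), every grid interval with $|J|\le1$ now satisfies
$$N(J)+\ell\gtrsim|J|M/w . \tag{3.19}$$

*Proof of (b).* Put $\epsilon_0=\sqrt{\ell/M}\ge n^{-1/2}$. It suffices to prove (i), (ii) and (iii) with $O(\epsilon_0)$ in place of $\epsilon$. Let $\nu_I$ be the empirical law of the $Y_i$ lying in a grid interval $I$. Subtracting (1.2) for $\theta$ and $\tilde\theta$ gives
$$\Big|\iint g(x,y)(P-\tilde P)(x,dy)\,\nu_I(dx)\Big|\lesssim\sqrt{v_g\ell/N(I)}+\ell/N(I). \tag{3.20}$$

Statement (i) is trivial if $\epsilon_0w|I|^{-1/2}\ge c$. This includes intervals near or beyond the ends of $V$, where $w\gtrsim n$. Otherwise, for $c$ small, (3.19) provides a grid interval $I'\subset I$ with $N(I')\gtrsim|I|M/w$ and $N(I')\ge\ell$. Apply (3.20) to $I'$ and to the half-line with endpoint nearest to $y$. Rounding $y$ costs $O(n^{-2})$, and the continuity of $D$ gives the required point.

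For (ii), $I$ contains a grid interval with count $\gtrsim|I|M$. Apply (3.20) to the truncated increment. Its mean is $Qb+O(\exp(-c\ell^2))$.

For (iii), we always have $|(P-\tilde P)1_J|\lesssim|J|$. This settles the cases $\epsilon_0w\ge c$ and $|J|\le\epsilon_0^2w^2$. If $\epsilon_0w<c$, take $\nu=\nu_{I'}$ for a grid interval $I'\subset I$ of length at least $1/2$. Then $\ell/N(I')\lesssim\epsilon_0^2w$, and (3.20) gives the bound for the remaining $J$, after rounding their endpoints. $\square$

We now return to the original units. Fix a smooth drift $b_0$ which vanishes on $C$ and equals $-\gamma\operatorname{sgn}x$ for $|x|\ge2$. For small $\gamma$ we can require $\|b_0\|_s\le K/2$. Let $\theta_0=(b_0,1)$, normalized so that $S'=1$ and $m=2$ on $C$. The next lemma adapts the Hilbert–Schmidt argument of [7] to the line and to small steps.

**Lemma 6.**

*Let $\tilde\theta\in\Theta(s,r)$ have $\tilde\sigma^2\le6/5$. Suppose that $\tilde S-S$ and $\tilde m-m$ vanish outside a subinterval of $C$ of length at most $2\sqrt\Delta$. Then the Kullback divergence of the stationary law of $(X_0,\dots,X_{n\Delta})$ under $\tilde\theta$ from that under $\theta_0$ is*
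$$\lesssim n\big(\|\tilde m-m\|_2^2+\Delta^{-1}\|\tilde S-S\|_2^2\big).$$

**Proof:**

Rescale, and translate so that the perturbation lies in $[-1,1]$. In these units put $a=\|\tilde m-m\|_2+\|\tilde S-S\|_2$. We must prove the bound $O(n\delta a^2)$.

For a stationary Markov chain, the divergence is at most $n$ times the $\chi^2$ divergence between the laws of $(Y_0,Y_1)$. Both $\int m$ and $\int\tilde m$ are of order $1/\delta$. Put $\varrho=\tilde m/m$ and
$$U(x,y)=\varrho(x)\tilde p(x,y)\varrho(y)-p(x,y).$$
It suffices to show that
$$\iint\frac{U(x,y)^2}{p(x,y)}\,m(x)m(y)\,dx\,dy\lesssim a^2 . \tag{3.21}$$
The function $U$ is the kernel of $\varrho\tilde P-P$ on $L^2(m)$.

For compactly supported $g_1,g_2$, put $u=(\lambda-L)^{-1}g_1$ and $\tilde u=(\lambda-\tilde L)^{-1}g_2$. Put also $j=u'/S'$ and $\tilde j=\tilde u'/\tilde S'$. Integrating $(j\tilde u-u\tilde j)'$ over the line gives
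$$\int g_1\big[\varrho(\lambda-\tilde L)^{-1}-(\lambda-L)^{-1}\big]g_2\,m=\int(\tilde m-m)(g_1\tilde u+g_2u-\lambda u\tilde u)-\int(\tilde S-S)(j'\tilde j+j\tilde j'). \tag{3.22}$$

Let $z\ge1$. Conjugation by $\exp(-z|x|)$ turns the form of $\frac34z^2-L$ into
$$\int\frac{(v'+zv\operatorname{sgn}x)(\bar v'-z\bar v\operatorname{sgn}x)}{S'}+\frac34z^2\int|v|^2m .$$
Since $1/S'\le0.6\,m$, its real part is at least $\int|v'|^2/S'+0.15z^2\int|v|^2m$. Its imaginary part is, in modulus, at most twice that quantity. The same holds for $\tilde L$.

Both resolvents are therefore uniformly bounded on $H_z=L^2(\exp(-2z|x|)m)$ along the rays $\arg(\lambda-\frac34z^2)=\pm0.6\pi$. We have $j'=m(\lambda u-g_1)$. It follows that, on $[-1,1]$,
$$\|g_1\|_2+\|j'\|_2+\|u\|_\infty+\|j\|_\infty\lesssim|\lambda|\exp(z)\,\|g_1\|_{H_z},$$
and likewise for $g_2$, $\tilde u$ and $\tilde j$.

Each term of (3.22) pairs one of these $L^2$ factors with an $L^\infty$ factor, multiplied by $\tilde m-m$ or by $\tilde S-S$. An operator of norm one into $L^\infty$, followed by multiplication by a function $f$, has Hilbert–Schmidt norm at most $\|f\|_2$. Integrating (3.22) against $\exp(\lambda)$ along the two rays thus gives
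$$\iint U(x,y)^2\exp\big(2z(|x|+|y|)\big)m(x)m(y)\,dx\,dy\lesssim a^2\exp(1.6z^2).$$

For an integer $i\ge0$ take $z=\max(1,i/1.6)$. The integral of $U^2m(x)m(y)$ over $i\le|x|+|y|<i+1$ is then $O(a^2\exp(-5i^2/8))$. On the same set, Girsanov's formula gives $p\gtrsim\exp(-i^2/2-O(i))$, because $\sigma=1$ and $b_0,b_0'$ are bounded. Summing over $i$ proves (3.21). $\square$

## 4. Proofs of theorems

### 4.1 Proof of Theorem 1

If $n<n_0$ or $N\Delta<A_1\ell$, then $\psi(N,\Delta)\ge c$, and the bound $|\hat b_n-b|\le2K$ on $C$ suffices. This covers $\Delta<1/n$. We may also assume that $n$ is large in terms of $s$.

Work on the event of Lemma 5, with $N\Delta\ge A_1\ell$. Let $s'$ be the largest multiple of $1/\ell$ not exceeding $s$. By (a), the sequence chosen in $\Theta(s',r)$ has an admissible term. The classes are nested, so $\hat b_n$ is the drift of an admissible $\tilde\theta\in\Theta(s',r)$. By (b), Lemma 4 applies with smoothness $s'$.

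Replacing $s'$ by $s$ changes each exponent in $\psi$ by $O(1/\ell)$. This changes $\psi$ by a bounded factor, so we write $s$ for $s'$.

In the original units the error is $B/\delta$, and a bandwidth $h$ becomes $H=\delta h$. Up to constants, (3.7), (3.6) and (3.8) bound the error by
$$\sqrt{\frac{\ell}{N\Delta H}}+H^s\qquad(\delta\le H\le1), \tag{4.1}$$
$$\sqrt{\frac{\Delta\ell}{NH^5}}+H^s\qquad(H\le\delta), \tag{4.2}$$
$$\sqrt{\frac{\ell}{N\bar H^3}}+\bar H^s+\sqrt{\frac{\Delta\ell}{NH^5}}+H^{q}\qquad(H,\bar H\le\delta,\ r>s+1). \tag{4.3}$$
Put
$$H_1=\Big(\frac{\ell}{N\Delta}\Big)^{\frac1{2s+1}},\qquad H_2=\Big(\frac\ell N\Big)^{\frac1{2s+3}},\qquad H_3=\Big(\frac{\Delta\ell}N\Big)^{\frac1{2q+5}},$$
so that $\psi=H_1^s+H_2^s+H_3^q$.

If $H_1\ge\delta$, use (4.1) with $H=H_1$. Otherwise $\ell/N<\delta^{2s+3}$, so $H_2<\delta$, and there are two cases.

- If $r\le s+1$, then also $H_3<\delta$. Use (4.2) with $H=H_3$.
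- If $r>s+1$, use (4.3) with $\bar H=H_2$ and $H=\min(H_3,\delta)$. When $H_3>\delta$, the third term of (4.3) is at most the first, and the fourth is at most $H_3^q$.

In every case the error is $O(\psi(N,\Delta))$. $\square$

### 4.2 Proof of Theorem 2

Start the process at a point of $C$. By H1 and Lemma 1, for large $n$ it lies in $C$ at any given time $t\le\Delta$ with probability at least some $c\in(0,1)$. Hence the variables
$$1_C(X_{(i+1)\Delta})-\frac c\Delta\int_{i\Delta}^{(i+1)\Delta}1_C(X_t)\,dt$$
have nonnegative conditional means given the past up to time $i\Delta$. They lie in $[-1,1]$. By Azuma's inequality, with probability at least $1-n^{-2}$,
$$N\ge\frac c\Delta\int_0^{n\Delta}1_C(X_t)\,dt-2\sqrt{n\ell}-1 . \tag{4.4}$$
By H2 and the Borel–Cantelli lemma, $\liminf N/n>0$ almost surely. Theorem 1 and the Borel–Cantelli lemma now give the result. $\square$

### 4.3 Proof of Theorem 3

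*Upper bound.* Under H3 the stationary density $f$ is proportional to $m$. Uniformly over the class, $f$ has exponential tails and $f_C=\int_Cf\ge c$.

Solve $L\phi=1_C-f_C$ by $\phi'=S'\int_{-\infty}^x(1_C-f_C)m$. For $x\ge2$,
$$|\phi'(x)|\le S'(x)\int_x^\infty m\le1/\gamma ,$$
and similarly for $x\le-2$. So $\phi'$ is uniformly bounded. Itô's formula gives
$$E\Big(\int_0^{n\Delta}(1_C(X_t)-f_C)\,dt\Big)^2\lesssim n\Delta .$$
With (4.4), this yields $P(N<cn)\lesssim1/(n\Delta)$. Since $|\hat b_n-b|\le2K$ and $1/(n\Delta)\lesssim\psi(n,\Delta)$, Theorem 1 gives the upper bound.

*Lower bound.* We use [16, Theorem 2.5] in the following form. Suppose that $M+1\ge3$ drifts are pairwise $2\rho$ apart, and that each law has divergence at most $(\log M)/10$ from the first. Then the minimax risk is at least $c\rho$.

Let $\varphi\ne0$ be smooth, supported in $[-1,1]$, with integral zero. For small $H$ choose $M=\lfloor1/H\rfloor$ non-overlapping intervals $[x_i-H,x_i+H]\subset C$. For a small $a>0$, perturb $\theta_0$ by setting
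$$S_i'=S'+a\,\varphi\big((x-x_i)/H\big).$$
On the perturbed interval we use one of two choices:

- (I) $m_i=2/S_i'$, so that $\sigma_i=1$ and $b_i=-\frac12(\log S_i')'$;
- (II) $m_i=2$, so that $\sigma_i^2=1/S_i'$ and $b_i=\frac12(1/S_i')'$.

In both cases the drifts $b_0,\dots,b_M$ are pairwise at distance $\gtrsim a/H$ on $C$. For a small constant $c_0$, H3 holds in case (I) if $a=c_0H^{s+1}$. It holds in case (II) if $a=c_0H^{q+1}$, because $q\ge s$ and $q+1\ge r$.

Define $H_1,H_2,H_3$ as in Section 4.1, with $N=n$. Since $\Delta\ge n^{-\tau}$, each is at most $n^{-c}$. Thus $\log M\gtrsim\ell$ for each of the three choices below.

1. Take (I) with $H=H_1$. By Girsanov's theorem, the divergence for the whole stationary path is
$$O(a^2H+n\Delta a^2/H)=O(c_0^2\ell).$$
The risk is therefore $\gtrsim H_1^s$.

2. If $H_2\le\delta$, take (I) with $H=H_2$. Lemma 6 bounds the divergence by $O(na^2H)=O(c_0^2\ell)$, so the risk is $\gtrsim H_2^s$. If $H_2>\delta$, then $H_2<H_1$, and the first bound suffices.

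3. If $H_3\le\delta$, take (II) with $H=H_3$. Now $m_i=m$, and Lemma 6 bounds the divergence by $O(na^2H^3/\Delta)=O(c_0^2\ell)$. The risk is $\gtrsim H_3^q$. If $H_3>\delta$, then $H_3^{2q+1}<\ell/(n\Delta)$. Hence $H_3^q\le H_1^s$, and the first bound suffices.

The minimax risk is thus $\gtrsim\psi(n,\Delta)$.

The first two constructions have $\sigma\equiv1$, so they also apply when this is known. For the matching upper bound, use $\hat b_n$ with $r=1+5s/3$. The third term of $\psi$ is then at most the second. $\square$

### 4.4 Proof of the corollary

Write $\Delta=t\Delta^*$. When $q=s$,
$$\psi(n,\Delta)=(\ell/n)^{s/(2s+3)}\big(t^{-s/(2s+1)}+1+t^{s/(2s+5)}\big).$$
When $q>s$, the first two terms are unchanged and the third is smaller. This gives (a) and (b).

At a fixed step, the third term of $\psi$ is of no larger order than the second exactly when $q/(2q+5)\ge s/(2s+3)$. This means $3q\ge5s$, that is, $r\ge1+5s/3$, which is (c). $\square$
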